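# AN INTERIOR-POINT METHOD FOR QUASI-VARIATIONAL INEQUALITIES WITH POSSIBLY SINGULAR KKT JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei, Kanzow and Sagratella proved that a potential reduction method solves a quasi-variational inequality if the constraints satisfy a coercivity condition and a constraint qualification, and the KKT Jacobian is nonsingular at all interior points. We show that if these hypotheses hold for one mapping, which need not be known, then a homotopy Newton method with sufficiently short steps solves the problem with the same constraints for *every* mapping. This requires $C^2$ data and holds for almost every starting point in a suitable ball. For $C^r$ data ($r\ge2$) in $n$ variables, a KKT residual $\varepsilon$ is reached in an expected number of $O(\varepsilon^{-1-(n+1)/r})$ iterations, and in $O(\varepsilon^{-1})$ iterations for polynomial data. The constants depend on the dimension. For $n\ge2$, no method based on evaluations of the data can lower the first exponent by more than $1+2/r$.

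**Key Words:** Quasi-variational inequality; KKT conditions; Interior-point method; Homotopy; Expected complexity

**Mathematics Subject Classification:** 65H20, 65K15, 90C33, 90C51

## 1 Introduction

We study the global convergence and the complexity of a Newton-type method for the finite-dimensional Quasi-Variational Inequality QVI$(K,F)$. Given $F:\mathbb R^n\to\mathbb R^n$ and closed convex sets $K(x)\subseteq\mathbb R^n$, this problem asks for an $x^*\in K(x^*)$ with

$$F(x^*)^T(y-x^*)\ge0\qquad\forall y\in K(x^*).\tag{1}$$

QVIs go back to the work of Bensoussan and Lions on impulse control [3]. They also model generalized Nash games, frictional contact and traffic equilibria; see [12] for references.

Global convergence results for QVIs usually restrict $F$ and $K$ jointly. The projection methods of [4, 19] need a strongly monotone $F$ and a slowly moving set. The methods of [14, 15, 20] solve a Variational Inequality (VI) at each iteration. Facchinei, Kanzow and Sagratella [12] covered several new classes of constraints by applying the potential reduction method of Monteiro and Pang [18] to the Karush-Kuhn-Tucker (KKT) conditions. Their theorem requires a certain Jacobian to be nonsingular at every interior point. Dreves and Sagratella [8] characterized this nonsingularity and gave weaker conditions that exclude nonoptimal stationary points, but these conditions still involve $F$. Nonsingularity is a strong requirement: together with the other hypotheses in [12], it forces the set of KKT points to be connected (see Section 4.3).

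In this paper we replace it by a hypothesis on the constraints alone. Our contributions are as follows.

- Suppose that the hypotheses of [12, Theorem 12] hold for the given constraints and *some* mapping $\hat F$. Then, for $C^2$ data and sufficiently short steps, our method solves QVI$(K,F)$ for *every* $F$, from almost every point of a suitable ball. It does not use $\hat F$. For analytic data the whole sequence converges.
- In the same setting we bound the expected number of iterations, with no regularity assumption at the solutions. For $C^r$ data and $n\ge 2$, the exponent of $1/\varepsilon$ is optimal up to the additive term $1+2/r$.
- The results extend to smooth moving sets and variable right-hand sides satisfying boundedness, Slater and growth conditions, with no bound on their derivatives.

The price is a different algorithm, one more derivative, and a generic starting point. Under the original hypotheses of [12], a restarted version of the algorithm needs neither the additional derivative nor genericity.

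Several of our tools are classical. Following a generic curve through its turning points is the idea of Smale [23] and of Chow, Mallet-Paret and Yorke [6]; see [1] for numerical continuation. Such curves were constructed for VIs in [16] and for generalized Nash games in [25]. Sun [24] recently analyzed a path-following method for nonmonotone VIs on polytopes; for singular solutions its constants depend on the target accuracy. Simplicial methods [9] also apply whenever a fixed point theorem does. Our study of the KKT mapping follows the homeomorphism results of Monteiro and Pang [17] and the notion of weak univalence of Gowda and Sznajder [13]. Bounding the number of Newton steps by an integral along the path, and averaging it by the coarea formula, comes from the theory of complex polynomial systems [2, 22]. Renegar [21] gave an early average analysis of piecewise-linear path following, and the passage from polynomial to $C^r$ mappings follows Yomdin [26]. To our knowledge, the transfer from $\hat F$ to all $F$ and the iteration bounds for QVIs are new.

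Section 2 presents the algorithm, the main theorem and a general convergence result. Section 3 verifies the hypothesis of that result for several classes of constraints. Section 4 treats complexity. Two technical lemmas are proved in the Appendix.

*Notation:* Norms are Euclidean or spectral, $J$ denotes the Jacobian, and $\lambda\circ w$ and $\lambda/w$ are taken componentwise. We write $A^+$ for the pseudoinverse of $A$, and $A_{IJ}$ for its submatrix with rows $I$ and columns $J$. Results of [12] are numbered as in the preprint version.

## 2 Problem Definition and Interior-Point Algorithm

Let $K(x)=\{y\mid g(y,x)\le0\}$ with $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$. Put $h(x):=g(x,x)$, and let $G(x):=\nabla_yg(x,x)\in\mathbb R^{n\times m}$ have columns $G_i(x)$. The following assumption is in force throughout.

**Assumption 1** Each $g_i(\cdot,x)$ is convex and $C^1$, and $F$, $G$, $h$ are $C^1$.

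Set $N:=n+2m$, $Z:=\mathbb R^n\times\mathbb R^{2m}_+$ and $\Omega:=\operatorname{int}Z$. With multipliers $\lambda$ and slacks $w$, the KKT conditions of (1) read

$$H_F(z):=\begin{pmatrix}F(x)+G(x)\lambda\\ h(x)+w\\ \lambda\circ w\end{pmatrix}=0,\qquad z=(x,\lambda,w)\in Z.\tag{2}$$

The $x$-part of any solution of (2) solves the QVI [12, Theorem 1]. We write $H_0$ for the mapping obtained with $F\equiv0$, and put $Z_I:=\{z\in\Omega\mid h(x)+w>0\}$. The result we improve is the following.

**Theorem 1** ([12, Theorems 2 and 12]) *Suppose that $JH_F$ is nonsingular on $Z_I$ and that*

- (a1) *$\max_ih_i(x)\to\infty$ as $\|x\|\to\infty$;*
- (a2) *for each $x$ there is a $d$ such that $G_i(x)^Td<0$ whenever $h_i(x)\ge0$.*

*Then the potential reduction method, with centering parameters bounded away from one, generates a bounded sequence whose accumulation points solve (2).*

Our method connects the QVI with a simpler problem. A *deformation* is a pair $\tilde F(x,t)$, $\tilde g(y,x,t)$, defined for $t\in\mathbb R$, that equals $F,g$ at $t=0$. It determines $\tilde G(x,t)$, $\tilde h(x,t)$ and $\tilde H(z,t)$ as above. It is of class $C^r$ if $\tilde F,\tilde G,\tilde h$ are, and we always require $r\ge1$. The basic example is

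$$\tilde F(x,t)=(1-t)F(x),\qquad\tilde g=g.\tag{3}$$

We call $(x,t)$ *qualified* if there is a $d$ such that $\tilde G_i(x,t)^Td<0$ whenever $\tilde h_i(x,t)\ge0$.

**Definition 1** Let $U\subset\Omega$ be a closed ball of positive radius with $B:=\tilde H(U,1)\subset\Omega$. The deformation is *admissible on $U$* if

- (d1) $\max_i\tilde h_i(x,t)\to\infty$ as $\|x\|\to\infty$, uniformly for $t\in[0,1]$;
- (d2) $(x,t)$ is qualified whenever $t\in[0,1]$ and $\tilde h(x,t)\le tv$ for some $(u,v,\mu)\in B$;
- (d3) for each $z^0\in U$, the matrix $J_z\tilde H(z^0,1)$ is nonsingular and $z^0$ is the only solution in $\Omega$ of $\tilde H(z,1)=\tilde H(z^0,1)$.

Given $z^0\in U$, put $b:=\tilde H(z^0,1)$ and, for $\xi=(z,t)$,

$$\Psi(\xi):=\tilde H(z,t)-tb,\qquad\Gamma_b:=\{\xi\in\Omega\times(0,1]\mid\Psi(\xi)=0\}.$$

Let $\sigma(\xi)$ be the smallest of the $N$ singular values of the $N\times(N+1)$ matrix $J\Psi(\xi)$. If $\sigma(\xi)>0$, let $\tau(\xi)$ be the unit vector in its kernel with

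$$\det\begin{pmatrix}J\Psi(\xi)\\ \tau(\xi)^T\end{pmatrix}\cdot\det J_z\tilde H(z^0,1)<0.\tag{4}$$

By the Schur complement formula, the last component of $\tau(z^0,1)$ is negative. We call $b$ *regular* if $\sigma>0$ on $\Gamma_b$.

**Algorithm 1: Homotopy Newton Algorithm for QVIs**

(S.0) Choose $z^0\in U$ and $\theta\in(0,1/100]$. Set $\xi^0:=(z^0,1)$, $k:=0$, and $\delta(\xi):=\theta\min\{\sigma(\xi),t\}$.

(S.1) Compute $\sigma(\xi^k)$ and $\tau(\xi^k)$.

(S.2) Solve the linear system $J\Psi(\xi^k)d^k=-\Psi(\xi^k)$, $\ \tau(\xi^k)^Td^k=\delta(\xi^k)$.

(S.3) Set $\xi^{k+1}=(z^{k+1},t_{k+1}):=\xi^k+d^k$, increase $k$ by one, and go to (S.1).

An iteration needs one evaluation of $\tilde H$ and $J\tilde H$ and one singular value decomposition. Note that $t_k$ need not decrease monotonically. We measure the cost by

$$k(\varepsilon):=\#\{k\mid\|H_F(z^k)\|>\varepsilon\},$$

which bounds the first index at which the residual is at most $\varepsilon$. We can now state our main result.

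**Theorem 2** *Suppose that (a1) and (a2) hold and that $JH_{\hat F}$ is nonsingular on $Z_I$ for some $C^1$ mapping $\hat F$. Then $Z_R:=\{z\in Z_I\mid\det JH_0(z)\ne0\}$ is open and nonempty.*

*Let $U\subset Z_R$ be a closed ball of positive radius, let $G,h$ be $C^r$ with $r\ge2$, and let $F$ be any $C^r$ mapping. There is a $\bar\theta>0$ such that Algorithm 1, with deformation (3) and any fixed $\theta\le\bar\theta$, has the following properties.*

- (a) *For almost every $z^0\in U$, the sequence $\{z^k\}$ is well defined and bounded, $H_F(z^k)\to0$, and every accumulation point solves (2).*
- (b) *If $F,G,h$ are real analytic, then $\{z^k\}$ converges for almost every $z^0\in U$.*
- (c) *If $z^0$ is uniformly distributed on $U$, then $\mathbb E\,k(\varepsilon)=O(\varepsilon^{-1-(n+1)/r})$. If $F,G,h$ are polynomial, then $\mathbb E\,k(\varepsilon)=O(\varepsilon^{-1})$.*

Theorem 2 follows by combining Theorems 3, 4 and 6 below. We start with boundedness, adapting the argument of [12, Theorem 12].

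**Lemma 1** *Assume (d1). Let $z^k\in Z$ and $t_k\in[0,1]$ satisfy $t_k\to\bar t$ and $\tilde H(z^k,t_k)\to(u,v,\mu)$ with $v\ge0$. If $(x,\bar t)$ is qualified whenever $\tilde h(x,\bar t)\le v$, then $\{z^k\}$ is bounded.*

*Proof* Since $w^k\ge0$, the vectors $\tilde h(x^k,t_k)$ are bounded above. Thus $\{x^k\}$ is bounded by (d1), and then so are $\{w^k\}$ and $\{\tilde G(x^k,t_k)\lambda^k\}$. Suppose that $\|\lambda^k\|\to\infty$ on a subsequence. We may assume that $(x^k,\lambda^k/\|\lambda^k\|,w^k)\to(\bar x,\bar\lambda,\bar w)$, where $0\ne\bar\lambda\ge0$ and

$$\tilde G(\bar x,\bar t)\bar\lambda=0,\qquad\tilde h(\bar x,\bar t)+\bar w=v,\qquad\bar\lambda\circ\bar w=0.$$

Hence $(\bar x,\bar t)$ is qualified, and $\bar\lambda_i>0$ implies $\tilde h_i(\bar x,\bar t)=v_i\ge0$. The corresponding $d$ gives $d^T\tilde G(\bar x,\bar t)\bar\lambda<0$, a contradiction. □

The proof uses $\tilde F$ only through the boundedness of $\tilde F(x^k,t_k)$. It therefore remains valid if $\tilde F$ is merely continuous, or varies with $k$ in a locally uniformly bounded family.

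Now fix an admissible deformation. Since $B$ is compact, Lemma 1 gives an $R\ge1$ such that

$$\Gamma_b\subset D:=[-R/2,R/2]^N\times[0,1]\qquad\forall b\in B.$$

Let $D'$ be the set of points within distance one of $D$. Choose $L\ge1$ with $\|b\|\le L$ on $B$ and $\|J\tilde H\|\le L$ on $D'$. For a $C^2$ deformation, let $L$ also be a Lipschitz constant of $J\tilde H$ on $D'$. Let $\beta\in(0,1]$ be a lower bound for the last $2m$ components of all $b\in B$, and set

$$\bar\theta:=\beta/(100L).$$

**Lemma 2** *If $b$ is regular, there is an injective $C^1$ curve $\gamma:[0,S)\to\Gamma_b$, $S\le\infty$, with $\gamma(0)=\xi^0$ and $\gamma'=\tau(\gamma)$. Its last component $t(s)$ tends to zero as $s\to S$.*

*Proof* By regularity and (d3), $\Gamma_b$ is a one-dimensional $C^1$ manifold whose only boundary point is $\xi^0$. The component containing $\xi^0$ is therefore a half-open arc, which we parametrize by arc length. We have $\gamma'=\pm\tau(\gamma)$. The sign is positive at $s=0$ by (4), and hence everywhere by continuity.

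For $\varepsilon>0$, the set $\Gamma_b\cap\{t\ge\varepsilon\}$ is bounded. It is also closed, because $\lambda_iw_i\ge\varepsilon\beta$ on it. Its preimage under $\gamma$ is thus compact in $[0,S)$, which proves that $t(s)\to0$. □

The next lemma, proved in the Appendix, shows that one step of the algorithm advances along $\gamma$.

**Lemma 3** *Let $b$ be regular, let $p=\gamma(s)$, and suppose that*

$$\|J\tilde H(\xi')-J\tilde H(p)\|\le\sigma(p)/50\quad\text{whenever }\|\xi'-p\|\le2\delta(p).\tag{5}$$

*Then, on this ball, $t$ and $\delta$ stay between $0.98$ and $1.02$ times their values at $p$. If $\|\xi-p\|\le\delta(p)/10$, the step of Algorithm 1 from $\xi$ is well defined, and its result $\xi^+$ satisfies*

$$\|\xi^+-\gamma(s^+)\|\le\delta(\gamma(s^+))/10$$

*for some $s^+<S$ with $0.8\,\delta(p)\le s^+-s\le1.2\,\delta(p)$.*

Points this close to $\Gamma_b$ are interior and have a small residual. Precisely, for $\theta\le\bar\theta$ and $p=(z,t)\in\Gamma_b$,

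$$\|(z',t')-p\|\le\delta(p)/10\quad\Longrightarrow\quad z'\in\Omega,\quad\|H_F(z')\|\le3Lt.\tag{6}$$

Indeed, on the segment from $p$ to $(z',t')$ the mapping $\tilde H$ differs from $tb$ by at most $L\theta t/10<\beta t$. So no product $\lambda_iw_i$ vanishes there, and $z'\in\Omega$. Moreover, $\|\tilde H(z',0)\|\le t\|b\|+L\|(z',0)-p\|\le3Lt$.

**Theorem 3** *Let the deformation be $C^2$ and admissible on $U$, and let $\theta\le\bar\theta$. For almost every $z^0\in U$, the vector $b$ is regular and the following statements hold.*

- (a) *The sequence $\{z^k\}$ is well defined, bounded and contained in $\Omega$. Moreover $H_F(z^k)\to0$, so every accumulation point solves (2).*
- (b) *If $\tilde H$ is real analytic, then $\{z^k\}$ converges.*
- (c) *For every $\varepsilon>0$,*

$$k(\varepsilon)\le\frac2\theta\int_{\{s\,\mid\,t(s)\ge\varepsilon/(4L)\}}\frac{ds}{\min\{\sigma(\gamma(s)),t(s)\}}.\tag{7}$$

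*Proof* Put $\Phi(z,t):=\tilde H(z,t)/t$ for $t>0$. Since $\Psi=t(\Phi-b)$, we have

$$\Phi=b\quad\text{and}\quad J\Psi=t\,J\Phi\qquad\text{on }\Gamma_b.\tag{8}$$

Sard's theorem applies to the $C^2$ mapping $\Phi$ from dimension $N+1$ to dimension $N$, so almost every $b\in B$ is regular. As $\tilde H(\cdot,1)$ is a local diffeomorphism near $U$, almost every $z^0\in U$ gives a regular $b$. Fix such a $z^0$.

(a) Condition (5) holds along $\gamma$, because $2\delta(p)\le1$ and $2L\delta(p)\le\sigma(p)/50$. By induction, Lemma 3 gives $0=s_0<s_1<\dots<S$ with

$$\|\xi^k-\gamma(s_k)\|\le\delta(\gamma(s_k))/10,\qquad0.8\le\frac{s_{k+1}-s_k}{\delta(\gamma(s_k))}\le1.2.$$

Since $\delta(\gamma(\cdot))$ is positive and continuous on $[0,S)$, we get $s_k\to S$. Hence $t(s_k)\to0$ and $\|\xi^k-\gamma(s_k)\|\to0$. All iterates lie in $D'$, and (6) completes the proof of (a).

(b) Here $\Gamma_b$ is a bounded semianalytic set of dimension one. For such a set, $\overline{\Gamma_b}\setminus\Gamma_b$ has smaller dimension and is therefore finite [7]. The limit set of $\gamma$ as $s\to S$ is nonempty, connected and contained in this finite set. Thus $\gamma(s)$ converges, and so does $\xi^k$.

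(c) If $\|H_F(z^k)\|>\varepsilon$, then $t(s_k)>\varepsilon/(3L)$ by (6). Lemma 3 gives $t(s)\ge\varepsilon/(4L)$ on $[s_k,s_{k+1}]$ and

$$\int_{s_k}^{s_{k+1}}\frac{ds}{\delta(\gamma(s))}\ge\frac{0.8}{1.02}>\frac12.$$

Summing over these $k$ yields (7). □

If only convergence is wanted, $\bar\theta$ need not be known. For $j=1,2,\dots$, run Algorithm 1 from the same $z^0$ with $\theta=2^{-j}/100$. Stop the run after $4^j$ iterations, or earlier if $\delta(\xi^k)\le0$. Among the iterates of run $j$ that lie in $\Omega$, let $\hat z^j$ be one with the smallest $\|H_F\|$.

**Proposition 1** *Let the deformation be $C^1$ and admissible on $U$, and let $b$ be regular. Then $\{\hat z^j\}$ is bounded and $H_F(\hat z^j)\to0$.*

*Proof* Given $\varepsilon>0$, choose $s^*<S$ with $t(s)\le\varepsilon$ for $s\ge s^*$. On $\gamma([0,s^*])$ we have $\min\{\sigma,t\}\ge c$ for some $c>0$. For large $j$ we have $\theta\le\bar\theta$, and (5) holds on this arc by the uniform continuity of $J\tilde H$ on $D'$. Lemma 3 then applies as long as $s_k\le s^*$. So $s_k>s^*$ after at most $1+s^*/(0.8\,\theta c)$ iterations, which is less than $4^j$ for large $j$. By (6), $\|H_F(\hat z^j)\|\le3L\varepsilon$. Boundedness follows from Lemma 1 with $t_k=0$. □

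Two questions remain: which QVIs have an admissible deformation, and how large is the integral in (7)? We address them in Sections 3 and 4.

## 3 Admissibility Conditions

We first give two general results and then specialize them to the main classes of constraints in [12]. Apart from smoothness, no condition in this section involves $F$.

### 3.1 General Admissibility Conditions

At $t=1$, deformation (3) gives the mapping $H_0$. The key observation is that $H_0$ is a limit of diffeomorphisms as soon as Theorem 1 applies to a single mapping.

**Theorem 4** *Suppose that (a1) and (a2) hold and that $JH_{\hat F}$ is nonsingular on $Z_I$ for some $C^1$ mapping $\hat F$. Then:*

- (a) *$H_{\hat F}$ is a diffeomorphism from $Z_I$ onto $\Omega$.*
- (b) *$Z_R$ is open and nonempty. For every $C^1$ mapping $F$, deformation (3) is admissible on every closed ball $U\subset Z_R$ of positive radius.*
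- (c) *System (2) has a solution for every continuous $F$.*

*Proof* (a) Let $z^k\in Z_I$ and $H_{\hat F}(z^k)\to b\in\Omega$. Lemma 1, applied to the constant deformation, shows that $\{z^k\}$ is bounded. Its accumulation points lie in $Z$ and are mapped to $b$, so they lie in $Z_I$. Thus $H_{\hat F}:Z_I\to\Omega$ is a proper local diffeomorphism, and hence a covering map. The substitution $w\mapsto w-\max\{0,-h(x)\}$ maps $Z_I$ homeomorphically onto $\Omega$, so $Z_I$ is connected. Since $\Omega$ is simply connected, the covering has one sheet.

(b) For $s>0$ we have the scaling identity

$$H_{s\hat F}(x,s\lambda,w)=\operatorname{diag}(sI_n,I_m,sI_m)\,H_{\hat F}(x,\lambda,w).$$

Hence each $H_{s\hat F}$ is a diffeomorphism from $Z_I$ onto $\Omega$.

Given $b\in\Omega$, let $z^j\in Z_I$ solve $H_{\hat F/j}(z^j)=b$. This sequence is bounded by Lemma 1 with $\tilde F=t\hat F$ and $t_j=1/j$. Any accumulation point lies in $Z_I$ and solves $H_0(z)=b$. Thus $H_0(Z_I)=\Omega$. The critical values of a $C^1$ mapping between spaces of equal dimension form a null set, so $Z_R\ne\emptyset$. Clearly $Z_R$ is open.

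Conditions (d1) and (d2) follow from (a1) and (a2). To verify (d3), let $z^0\in Z_R$ and $b^0:=H_0(z^0)$. The implicit function theorem gives a continuous mapping $z(s,b)\in Z_I$, defined near $(0,b^0)$, with

$$H_{s\hat F}(z(s,b))=b,\qquad z(0,b^0)=z^0.$$

Suppose that $z'\in\Omega$ and $H_0(z')=b^0$. Then $z'\in Z_I$, and $b^s:=H_{s\hat F}(z')\to b^0$ as $s\downarrow0$. For small $s>0$, injectivity of $H_{s\hat F}$ gives $z'=z(s,b^s)$. Letting $s\downarrow0$ yields $z'=z^0$.

(c) By Lemma 1 and the argument in (a), the mappings $H_{(1-t)F+t\hat F}:Z_I\to\Omega$, $t\in[0,1]$, form a proper homotopy. Hence $H_F$ has degree $\pm1$ and is onto. Choose $z^k\in Z_I$ with $H_F(z^k)\to0$. This sequence is bounded by Lemma 1, and its accumulation points solve (2). □

**Remark 1** Under the hypotheses of Theorem 1 itself, part (a) shows that the constant deformation is admissible on every ball in $Z_I$, and every $b$ is regular. Proposition 1 then gives the conclusion of Theorem 1 for the restarted method, with $C^1$ data and from every $z^0\in Z_I$. Thus no problem covered by Theorem 1 is lost.

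Our second result dispenses with $\hat F$. It uses the deformation

$$\tilde F(x,t)=(1-t)F(x)+tx,\qquad\tilde g(y,x,t)=g(y,(1-t)x),\tag{9}$$

which is $C^r$ if $F$, $g$ and $\nabla_yg$ are. We say that *Slater's condition holds at $x$* if $g(y,x)<0$ for some $y$.

**Theorem 5** *Let $F$, $g$ and $\nabla_yg$ be $C^1$, and suppose that one of the following conditions holds.*

- (b1) *Slater's condition holds at every $x$, and $\max_ig_i(x,sx)\to\infty$ as $\|x\|\to\infty$, uniformly for $s\in[0,1]$.*
- (b2) *The first $m_0$ constraints have the form $q(y)\le0$, where $q(0)<0$ and $Q:=\{y\mid q(y)\le0\}$ is compact. Slater's condition holds at every $x\in Q$.*

*Then deformation (9) is admissible on some ball $U$.*

*Proof* Take a closed ball $U\subset\{z\in\Omega\mid g(x,0)+w>0\}$. In case (b2), require in addition that $q_i(x)+w_i\le-q_i(0)$ on $U$ for $i\le m_0$. A small ball whose center has $x=0$ and $w_i=-\frac32q_i(0)$ for $i\le m_0$, with the other slacks large, has both properties.

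Suppose that $z\in\Omega$ and $\tilde H(z,1)=(u,v,\mu)\in B$. Then $x$ is a stationary point of the strictly convex function

$$\tfrac12\|x\|^2-u^Tx-\sum_i\mu_i\log(v_i-g_i(x,0))$$

on its open convex domain. So $x$ is unique, and then so are $w$ and $\lambda$. Eliminating the last two blocks of $J_z\tilde H(z,1)$ leaves the positive definite matrix

$$I+\sum_i\lambda_i\nabla^2_{yy}g_i(x,0)+\tilde G\operatorname{diag}(\lambda/w)\tilde G^T.$$

This proves (d3).

Condition (d1) is part of (b1). Under (b2) it holds because the convex function $\max_iq_i$ has a nonempty bounded level set and is therefore coercive.

Finally, suppose that $g(\bar y,(1-t)x)<0$. Convexity gives $\tilde h_i(x,t)+\tilde G_i(x,t)^T(\bar y-x)<0$ for all $i$, so $(x,t)$ is qualified. This proves (d2) under (b1). Under (b2), the inequality $\tilde h(x,t)\le tv$ and the choice of $U$ give $q(x)\le-tq(0)$. Hence

$$q((1-t)x)\le(1-t)q(x)+tq(0)\le t^2q(0)\le0.$$

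Slater's condition thus holds at $(1-t)x$, and (d2) follows. □

In the following subsections we assume that $F$, $g$ and $\nabla_yg$ are $C^r$ with $r\ge2$. Admissibility then gives both Theorem 3 and the bounds of Section 4.

### 3.2 The Moving Set Case

Let $K(x)=c(x)+Q$ with $Q=\{y\mid q(y)\le0\}$ and convex $q_i$, so that $g(y,x)=q(y-c(x))$.

**Corollary 1** *Suppose that $Q$ is compact, that $q(\bar y)<0$ for some $\bar y$, and that $\|c(x)\|\le\alpha\|x\|+\alpha_0$ with $0\le\alpha<1$. Then deformation (9) is admissible on some ball.*

*Proof* The point $c(x)+\bar y$ verifies Slater's condition at $x$. The function $\max_iq_i$ is coercive, and $\|x-c(sx)\|\ge(1-\alpha)\|x\|-\alpha_0$ for $s\in[0,1]$. Hence (b1) holds. □

By comparison, [12, Theorem 4 and Proposition 2] need a monotone $F$ and a pointwise bound on $\|Jc\|$ that depends on $JF$. The restriction $\alpha<1$ cannot be relaxed to $\alpha\le1$: if $c(x)=x-e$ with $e\notin Q$, then no $x$ belongs to $K(x)$.

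### 3.3 Linear Constraints with Variable Right-hand Side

Let $g(y,x)=Ey-c(x)$ with $E\ne0$. Put $\omega:=\min_{\|y\|=1}\max_i(Ey)_i$, and let $\mu^+$ be the smallest positive eigenvalue among the principal submatrices of $EE^T$.

**Corollary 2** *An admissible deformation exists in each of the following cases.*

- (a) *Conditions (a1) and (a2) hold, and $\|Jc(x)\|\le\mu^+/\|E\|$ for all $x$.*
- (b) *Slater's condition holds at every $x$, and $c_i(x)\le\alpha\|x\|+\alpha_0$ for all $i$, with $0\le\alpha<\omega$.*

*Proof* In case (a), [12, Theorem 5] shows that $JH_{\hat F}$ is nonsingular on $Z_I$ for $\hat F(x)=x$. So (3) is admissible by Theorem 4. In case (b), $\max_ig_i(x,sx)\ge(\omega-\alpha)\|x\|-\alpha_0$. So (9) is admissible by Theorem 5. □

### 3.4 Box Constraints and Bilinear Constraints

**Corollary 3** *An admissible deformation exists for each of the following systems of constraints.*

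- (a) *$l_i+\alpha_i'x_i\le y_i\le c_i+\alpha_ix_i$ for $i=1,\dots,n$, where $\alpha_i,\alpha_i'<1$ and $l_i/(1-\alpha_i')<c_i/(1-\alpha_i)$.*
- (b) *$q(y)\le0$ and $x^TQ_jy\le c_j$ for finitely many $j$, where $q$ is as in (b2), $c_j>0$, and the matrices $Q_j$ are arbitrary.*

*Proof* In case (a), condition (a1) is clear. At most one of the two bounds on each coordinate is active or violated at $y=x$, which gives (a2). By [12, Corollary 6], Theorem 4 applies with $\hat F(x)=x$. In case (b), the point $y=0$ verifies Slater's condition at every $x$, so (b2) holds. □

In [12, Corollary 7], the matrices $Q_j$ must be symmetric and positive semidefinite.

## 4 Complexity

We have no lower bound on $\sigma$ along an individual curve. However, when (7) is averaged over $b$, the coarea formula multiplies the integrand by the product of all singular values, and the smallest one cancels.

### 4.1 General Complexity Bounds

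Let $B$ be contained in an axis-parallel cube with edge length $a$. If $z^0$ is uniformly distributed on $U$, then by (d3) the density of $b$ is at most

$$\rho:=\Big(\operatorname{vol}(U)\min_{z\in U}|\det J_z\tilde H(z,1)|\Big)^{-1}.$$

For deformations (3) and (9), neither $a$ nor $\rho$ depends on $F$. We need the following estimate, which is proved in the Appendix. Empty determinants are equal to one.

**Lemma 4** *Let $P:\mathbb R^{N+1}\to\mathbb R^N$ be polynomial of degree at most $\nu$, where $\nu\ge1$, and let $\Pi:=P/t$. Let $X\subset\{t>0\}$ be an axis-parallel box with edge lengths $\ell_1,\dots,\ell_{N+1}$, and let $Y\subset\mathbb R^N$ be an axis-parallel cube with edge length $a'$. If $|I|=|J|=k$, then*

$$\int_{X\cap\Pi^{-1}(Y)}|\det(J\Pi)_{IJ}|\,d\xi\le(\nu a')^k\prod_{j\notin J}\ell_j.$$

**Theorem 6** *Let the deformation be admissible on $U$ and of class $C^r$, $r\ge2$. Let $\theta\le\bar\theta$ and $\varepsilon\in(0,1]$, and let $z^0$ be uniformly distributed on $U$.*

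- (a) *If $\tilde H$ is polynomial of degree at most $\nu$, then*

$$\mathbb E\,k(\varepsilon)\le\frac{8L\rho(N+1)}{\theta\,\varepsilon}\Big(R(\nu a)^N+\tfrac12N^2R^2(\nu a)^{N-1}\Big).$$

- (b) *In general,*

$$\mathbb E\,k(\varepsilon)\le C\,\theta^{-1}\varepsilon^{-1-(n+1)/r},$$

*where $C$ depends only on $n,m,r,\rho,a,R,L$ and on a bound for the derivatives of $\tilde F,\tilde G,\tilde h$ up to order $r$ on $D$.*

*Proof* Put $\varepsilon':=\varepsilon/(4L)$ and $D_\varepsilon:=D\cap\{t\ge\varepsilon'\}$. Let $\phi_1\ge\dots\ge\phi_N$ be the singular values of $J\Phi$. By (8), $\sigma=t\phi_N$ on $\Gamma_b$. Since $\gamma$ is injective and has unit speed, (7) gives, for almost every $b$,

$$k(\varepsilon)\le\frac{8L}{\theta\varepsilon}\int_{\Phi^{-1}(b)\cap D_\varepsilon\cap\{\phi_N>0\}}\Big(1+\frac1{\phi_N}\Big)\,ds.$$

The coarea formula [10] states that, for Borel functions $f\ge0$,

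$$\int_{\mathbb R^N}\int_{\Phi^{-1}(b)}f\,ds\,db=\int f\,\phi_1\cdots\phi_N\,d\xi.$$

Consequently,

$$\mathbb E\,k(\varepsilon)\le\frac{8L\rho}{\theta\varepsilon}\int_{D_\varepsilon\cap\Phi^{-1}(B)}(\phi_1\cdots\phi_N+\phi_1\cdots\phi_{N-1})\,d\xi.$$

The product $\phi_1\cdots\phi_k$ is the spectral norm of the matrix of $k\times k$ minors of $J\Phi$. It is thus at most the sum of their absolute values, and

$$\mathbb E\,k(\varepsilon)\le\frac{8L\rho}{\theta\varepsilon}\sum_{|I|=|J|\in\{N-1,N\}}\ \int_{D_\varepsilon\cap\Phi^{-1}(B)}|\det(J\Phi)_{IJ}|\,d\xi.\tag{10}$$

(a) There are $N+1$ minors of order $N$ and $N^2(N+1)/2$ minors of order $N-1$. Apply Lemma 4 to each of them with $P=\tilde H$ and $X=D_\varepsilon$, whose edges have length at most $R$.

(b) Below, $C$ denotes varying constants with the stated dependence. Put $\eta:=(\varepsilon')^{1/r}$. We divide $D_\varepsilon$ into boxes as follows.

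- The range of each $x_i$ is cut into $\lceil R/\eta\rceil$ equal intervals.
- The ranges of $\lambda$ and $w$ are not cut.
- The range $[\varepsilon',1]$ of $t$ is cut at the points $T_0=\varepsilon'$, $T_{j+1}=\min\{1,\,T_j+\min\{T_j,\eta\}\}$.

There are at most $2+\log_2(1/\varepsilon')+1/\eta\le C/\eta$ intervals in $t$. Hence there are at most $C\eta^{-(n+1)}$ boxes.

Fix one box $X$, with edge lengths $\ell_j$. Define $P$ by replacing $\tilde F,\tilde G,\tilde h$ in $\tilde H$ by their Taylor polynomials of degree $r-1$ in $(x,t)$ at a corner of $X$. Then $P$ has degree at most $r$. On $X$, the difference $\tilde H-P$ and its first derivatives in $(\lambda,w)$ are bounded by $C\varepsilon'$. Its first derivatives in $(x,t)$ are bounded by $C\varepsilon'/\eta$.

Write $\Phi=\Pi+W$ with $\Pi:=P/t$ and $W:=(\tilde H-P)/t$. On $X$ we have $t\ge\varepsilon'$, and the edge in the $t$-direction has length at most $\min\{\eta,t\}$. Therefore

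$$\|W\|\le C,\qquad\|\partial W/\partial\xi_j\|\le C/\ell_j\quad(j=1,\dots,N+1)\qquad\text{on }X.\tag{11}$$

In particular, $\Pi$ maps $X\cap\Phi^{-1}(B)$ into a cube with edge length at most $C$. Expanding the determinant of $(J\Pi+JW)_{IJ}$ into products of complementary minors and using (11), we obtain

$$|\det(J\Phi)_{IJ}|\le C\sum_{\substack{I'\subseteq I,\ J'\subseteq J\\|I'|=|J'|}}|\det(J\Pi)_{I'J'}|\prod_{j\in J\setminus J'}\ell_j^{-1}.$$

Lemma 4 now gives

$$\int_{X\cap\Phi^{-1}(B)}|\det(J\Phi)_{IJ}|\,d\xi\le C\prod_{j\notin J}\ell_j\le CR^2.$$

Summing over all boxes and minors in (10) proves (b). □

Theorems 3, 4 and 6 together prove Theorem 2. Note that the exponent in (b) does not depend on the number of constraints. For $C^\infty$ data it can be taken arbitrarily close to one.

### 4.2 A Lower Bound

The growth of the exponent with $n/r$ is unavoidable, even for a VI on a box. Let $K(x)=[-1,2]^n$, described by the constraints $y_i-2\le0$ and $-y_i-1\le0$. Let $\mathcal F_r$ be the set of $C^\infty$ mappings $F$ whose components have all partial derivatives of orders $0,\dots,r$ bounded by one in absolute value.

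Theorem 2 applies to these constraints with $\hat F(x)=x$. By the observation after Lemma 1, $R$ and $L$ can be chosen independently of $F\in\mathcal F_r$. The bound $O(\varepsilon^{-1-(n+1)/r})$ is therefore uniform on $\mathcal F_r$.

We use the following result of Chen and Teng [5, Theorem 2.2]. Consider functions $f:\{1,\dots,M\}^n\to\{0,\pm e_1,\dots,\pm e_n\}$ such that $k+f(k)$ always lies in the grid, and such that no two points at $\ell_\infty$-distance one have opposite nonzero values. For $n\ge2$ and large $M$, every randomized algorithm that finds a zero of each such $f$ needs, in the worst case, at least $c_nM^{n-1}$ expected evaluations, where $c_n>0$.

**Theorem 7** *Let $n,r\ge2$. Consider a randomized algorithm that accesses $F$ by querying its value and its derivatives at points, and that returns, for each $F\in\mathcal F_r$, a point $z\in Z$ with $\|H_F(z)\|\le\varepsilon$. For all small $\varepsilon$, its worst-case expected number of queries is at least $c\,\varepsilon^{-(n-1)/r}$, where $c>0$ depends only on $n$ and $r$.*

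*Proof* Let $f$ be as above, and extend it to $\mathbb Z^n$ as follows. For $k$ outside the grid, take the first $i$ with $k_i\notin[1,M]$. Put $f(k):=e_i$ if $k_i<1$, and $f(k):=-e_i$ if $k_i>M$. On all of $\mathbb Z^n$ we then have

$$f(k)=e_i\ \Rightarrow\ k_i\le M-1,\qquad f(k)=-e_i\ \Rightarrow\ k_i\ge2.\tag{12}$$

The extension has no new zeros and, by (12), no neighbors with opposite values.

Fix a $C^\infty$ function $\chi\ge0$ with support in $(-1,1)^n$ whose integer translates sum to one. Put

$$F(x):=-c_0M^{-r}\sum_{k\in\mathbb Z^n}\chi(Mx-k)f(k).$$

For a suitable $c_0=c_0(n,r)>0$ we have $F\in\mathcal F_r$. Call $k$ *adjacent* to $x$ if $\|Mx-k\|_\infty<1$. There are at most $2^n$ adjacent points, their mutual $\ell_\infty$-distances are at most one, and their $f$-values determine the answer to a query at $x$.

Let $\varepsilon\le1/2$ be small, and let $M$ be the largest integer with $c_0M^{-r}>3n\varepsilon$. We claim that if $z\in Z$ and $\|H_F(z)\|\le\varepsilon$, then some point adjacent to $x$ is a zero of $f$.

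Suppose not. No cancellation occurs in the sum defining $F(x)$, so $\|F(x)\|_1=c_0M^{-r}$, and $|F_i(x)|>3\varepsilon$ for some $i$. Let $\lambda_i^+,\lambda_i^-$ be the multipliers of the upper and lower bounds on $y_i$.

If $F_i(x)<0$, then (12) gives $x_i<1$. The slack of the upper bound is then at least $1-\varepsilon\ge1/2$, so $\lambda_i^+\le2\varepsilon$. Thus $F_i(x)+\lambda_i^+-\lambda_i^-<-\varepsilon$, a contradiction. If $F_i(x)>0$, then (12) gives $x_i>0$. In the same way $\lambda_i^-\le2\varepsilon$ and $F_i(x)+\lambda_i^+-\lambda_i^->\varepsilon$, again a contradiction. This proves the claim.

An algorithm with $T$ expected queries therefore finds a zero of $f$ with at most $2^n(T+1)$ expected evaluations. Hence $2^n(T+1)\ge c_nM^{n-1}$ in the worst case, and the choice of $M$ gives the assertion. □

### 4.3 Final Examples and Comments

Under the hypotheses of Theorem 1, the solution set of (2) is connected. To see this, consider the sets $\{z\in Z_I\mid\|H_F(z)\|<1/j\}$. They are connected by Theorem 4(a) and bounded by Lemma 1. Their closures form a decreasing sequence of compact connected sets. The intersection is exactly the solution set, because adding small positive numbers to all components of $\lambda$ and $w$ moves any solution into $Z_I$. Theorem 2 has no such limitation.

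**Example 1** Let $n=1$ and $g(y,x)=y^2+x^2+x^4-1$. By [12, Example 5], the hypotheses of Theorem 1 hold for $\hat F(x)=x^3$, although $K(x)$ is empty for large $|x|$. Eliminating the last two blocks of $JH_0$ leaves $2\lambda+8(\lambda/w)(x^2+x^4)>0$, so $Z_R=Z_I$.

For $F(x)=-x$, system (2) has exactly three solutions: $(0,0,1)$ and $(\pm(\sqrt2-1)^{1/2},\frac12,0)$. Hence Theorem 1 does not apply. Theorem 2 applies to this $F$ and to every other $C^2$ mapping. □

The hypothesis on $\hat F$ cannot simply be deleted from Theorem 2.

**Example 2** Let $n=1$ and $g(y,x)=(y-1,\ y-2x)^T$. Then $h(x)=(x-1,-x)^T$, so (a1) holds, and (a2) holds with $d=-1$. For $F\equiv1$ the QVI has no solution, since every $K(x)$ is unbounded below. □

## 5 Conclusions

Under the coercivity condition and the constraint qualification of [12], nonsingularity of the KKT Jacobian for one mapping is enough to solve the QVI for all mappings, provided the data are $C^2$ and the starting point is generic. The resulting Newton method has an expected iteration bound that needs no regularity at the solutions, and for $C^r$ data and $n\ge2$ its exponent is optimal up to $1+2/r$. The constants in our bounds can grow exponentially with the dimension, and we have not tested the method numerically. Closing the gap in the exponent and designing a long-step version remain open problems.

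## A Appendix on the Newton Step and on Integrals of Minors

*Proof of Lemma 3* Let $V$ be the closed ball with center $p$ and radius $2\delta(p)$. The matrices $J\Psi$ and $J\tilde H$ differ by a constant, so (5) gives $|\sigma(\xi')-\sigma(p)|\le\sigma(p)/50$ on $V$. Also, $2\delta(p)\le t(s)/50$. This proves the assertion on $t$ and $\delta$. In particular, $\tau$ is defined and continuous on $V$. Since $\gamma$ has unit speed and its last component tends to zero, $\gamma$ is defined on $[s,s+2\delta(p)]$ and stays in $V$ there.

Put $A:=J\Psi(\xi)$ and $\tau:=\tau(\xi)$. Then $A$ has full row rank, $A^+A=I-\tau\tau^T$, and

$$\xi^+=\xi-A^+\Psi(\xi)+\delta(\xi)\tau.$$

By (5),

$$\|A^+(A-J\Psi(\xi'))\|\le\frac{2\sigma(p)/50}{49\sigma(p)/50}=\frac2{49}\qquad\forall\xi'\in V.\tag{13}$$

Applying this matrix to $\tau(\xi')$ gives $\|(I-\tau\tau^T)\tau(\xi')\|\le2/49$, and hence $|\tau^T\tau(\xi')|\ge0.99$. This scalar product is continuous on $V$ and equals one at $\xi'=\xi$, so it is positive.

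Consider $\pi(s'):=\tau^T(\gamma(s')-\xi)$ on $[s,s+2\delta(p)]$. Its derivative lies in $[0.99,1]$, and $|\pi(s)|\le0.1\,\delta(p)$. Since $0.98\le\delta(\xi)/\delta(p)\le1.02$, there is an $s^+$ with

$$\pi(s^+)=\delta(\xi),\qquad0.8\,\delta(p)\le s^+-s\le1.2\,\delta(p).$$

Let $p^+:=\gamma(s^+)$. Then $p^+-\xi=A^+A(p^+-\xi)+\delta(\xi)\tau$ and $\Psi(p^+)=0$. Therefore

$$p^+-\xi^+=A^+\big[A(p^+-\xi)-\big(\Psi(p^+)-\Psi(\xi)\big)\big].$$

Integrating $J\Psi$ along the segment from $\xi$ to $p^+$ and using (13), we conclude that

$$\|p^+-\xi^+\|\le\tfrac2{49}\|p^+-\xi\|\le\tfrac2{49}\cdot1.3\,\delta(p)<0.098\,\delta(p)\le\delta(p^+)/10.\qquad\square$$

*Proof of Lemma 4* For $k=0$ the right-hand side is the volume of $X$. Let $k\ge1$, fix the coordinates $\xi_j$ with $j\notin J$, and consider the mapping $\xi_J\mapsto\Pi_I(\xi)$ on the resulting slice of $X$.

For $c\in\mathbb R^k$, the equation $\Pi_I=c$ is equivalent to the polynomial system $P_I-tc=0$. At a solution, the Jacobian of this system with respect to $\xi_J$ is $t\,(J\Pi)_{IJ}$. By Bézout's theorem [11], a system of $k$ equations of degree at most $\nu$ in $k$ unknowns has at most $\nu^k$ nonsingular solutions. Hence each $c$ has at most $\nu^k$ preimages at which $\det(J\Pi)_{IJ}\ne0$.

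On $\Pi^{-1}(Y)$, the values of $\Pi_I$ lie in a $k$-dimensional cube of volume $(a')^k$. By the area formula [10], the integral of $|\det(J\Pi)_{IJ}|$ over this part of the slice is at most $\nu^k(a')^k$. Integrating over the remaining coordinates completes the proof. □
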